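# Matching Convergence Bounds for AirFL-Mem with Constant Learning Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** AirFL-Mem protects over-the-air federated learning against deep fades by storing every entry that a device fails to send. With $K$ devices and normalized learning rate $\alpha$, its known convergence bound charges a device with small transmission probability $\lambda_k$ a penalty of order $\alpha^2/(K\lambda_k^2)$. We determine how far this bound can be improved for smooth non-convex losses, constant learning rates, and independently fading devices. The worst-case penalty is $\alpha^2(1-\lambda_k)/(K^2\lambda_k(\lambda_k+\alpha))$ times the data heterogeneity, so it grows only linearly in $1/\lambda_k$ for weak devices. Our upper and lower bounds agree up to absolute constants for arbitrary thresholds and any number of local steps, under explicit conditions on the learning rate, the horizon, and the problem constants. For fixed thresholds, we also find the exact constant of the $1/\sqrt T$ rate. Under Rayleigh fading at finite SNR, fixed thresholds can approach the constant of ideal FedAvg if and only if the data are homogeneous. Measured by this constant, the original threshold design can waste an unbounded factor of transmit power.

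## I. Introduction

Over-the-air federated learning (AirFL) uses the superposition of wireless signals to add model updates. The signals are commonly aligned by truncated channel inversion, which discards entries that meet a deep fade [2], [3]. Wen, Xing, and Simeone [1] proposed AirFL-Mem, in which each device keeps these entries until it can send them. They proved an $O(1/\sqrt T)$ rate over $T$ rounds and chose the truncation thresholds by minimizing their bound. Without a converse, one cannot tell which terms of that bound are real, or whether the thresholds optimize the right quantity.

The closest results concern error feedback [4], [5]. For a common compression rate $\lambda$ and heterogeneity $\sigma_g^2$, non-convex analyses give a penalty $\alpha^2\sigma_g^2/\lambda^2$ when $\alpha=O(\lambda)$ [6]. Independent random compression errors are known to average out across devices [7], [8, Lemma 3.4], so a gain of $1/K$ at a common rate is not our contribution. Tight analyses for general classes of compressors appear in [9], and long-term memory is carried over to non-coherent AirFL in [10]. To our knowledge, no earlier analysis breaks the quadratic dependence on $1/\lambda_k$ for this algorithm, or gives a matching lower bound for its fading terms.

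We borrow several ideas. Geometric staleness acts as momentum [11], and the average delay can replace the largest delay in asynchronous SGD [12]. Without a channel, lower bounds are known for SGD [13] and for the drift caused by local steps [14], [15]. Our examples for the drift terms adapt the latter constructions.

Our contributions are the following.

- We prove a bound in which the cost of a device changes from quadratic to linear in its waiting time $1/\lambda_k$ at $\lambda_k=\alpha$. Apart from a channel-noise term, the learning rate is limited by the average waiting time rather than the largest.
- We construct one-dimensional convex examples that match this bound under the conditions of Corollary 4.3.
- We compute the exact leading constant for fixed thresholds, and derive the thresholds that minimize it.

Sec. II gives the model and Sec. III the main idea. Sec. IV states the bounds, Sec. V treats threshold design, Sec. VI gives examples, and Sec. VII concludes. The theorems are proved in the Appendix.

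## II. System Model and Preliminaries

We write $|\cdot|$ for the Euclidean norm. The letters $c,C$ denote positive absolute constants, and $\lesssim,\gtrsim,\asymp$ hide such constants.

### A. Learning Protocol

The devices minimize $f=\frac1K\sum_kf_k$ over $\mathbb R^d$. In round $t$, device $k$ takes $Q$ SGD steps from $\theta_t$ with constant learning rate $\eta$. Put $\gamma=\eta Q$, and let $g_{k,t}$ be the average of its $Q$ stochastic gradients. With the memory measured in units of $\gamma$ and $m_{k,0}=0$, AirFL-Mem [1, Algorithm 1] is

$$
\begin{gathered}
v_{k,t}=m_{k,t}+g_{k,t},\qquad m_{k,t+1}=(\mathbf 1-q_{k,t})\odot v_{k,t},\\
\theta_{t+1}=\theta_t-\gamma\Big(\frac1K\sum_kq_{k,t}\odot v_{k,t}+n_t\Big).
\end{gathered}\tag{1}
$$

### B. Communication Model

An entry of the mask $q_{k,t}$ is one if its channel coefficient $h\sim\mathcal{CN}(0,1)$ satisfies $|h|^2\ge\epsilon_k$, and zero otherwise. It equals one with probability $\lambda_k=e^{-\epsilon_k}$. Put $\beta_k=1-\lambda_k$.

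Unmasked entries are scaled by $\sqrt{\rho_t}/(\sqrt{\kappa_k}h)$, where $\kappa_k$ is the path gain. The average power is then $\rho_tE_1(\epsilon_k)\mathbb E|v_{k,t}|^2/(d\kappa_k)$, where $E_1(\epsilon)=\int_\epsilon^\infty e^{-x}x^{-1}dx$, as in [2]. We take the largest $\rho_t$ allowed by the power limits $P_k$. The server divides its received signal, which has noise variance $\sigma^2$ per entry, by $K\sqrt{\rho_t}$. Thus the $n_t$ are independent centered isotropic Gaussian vectors with

$$
\mathbb E|n_t|^2=\max_kw_k\,\mathbb E|v_{k,t}|^2,\qquad w_k=\frac{E_1(\epsilon_k)}{K^2\,\mathrm{SNR}_k},\qquad \mathrm{SNR}_k=\frac{P_k\kappa_k}{\sigma^2}.\tag{2}
$$

Our theorems hold for any $\lambda_k\in(0,1]$ and $w_k\ge0$. They therefore cover other fading laws, as well as ideal FedAvg ($\lambda_k=1$, $w_k=0$).

## III. Two Views of the Long-Term Memory

### A. Motivation

The usual analysis treats the whole memory as a displacement of the model. A device that waits $1/\lambda_k$ rounds creates a displacement proportional to $1/\lambda_k$, and squaring gives the quadratic penalty. However, in the directions of highest curvature, learning corrects a displacement in about $1/\alpha$ rounds, where $\alpha=\gamma L$ and $L$ is the smoothness constant. A device that waits longer is better viewed as a source of occasional independent errors.

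### B. Decomposition

Let $u_{k,t}$ be the conditional mean of $g_{k,t}$ given the earlier rounds, and let $\nu_{k,t}=g_{k,t}-u_{k,t}$. Omitting $k$, set $y_{-1}=e_0=0$ and

$$
y_t=\beta y_{t-1}+\lambda u_t,\qquad \omega_t=(q_t-\lambda\mathbf 1)\odot v_t-\beta\nu_t,\qquad e_{t+1}=\beta e_t-\omega_t.\tag{3}
$$

Induction in (1) gives $m_t=\beta y_{t-1}/\lambda+e_t$, so $v_t=y_t/\lambda+e_t+\nu_t$. The delivered update therefore has two exact forms:

$$
q_t\odot v_t=y_t+\nu_t+(e_t-e_{t+1})=y_t+\nu_t+(\lambda e_t+\omega_t).\tag{4}
$$

We use the telescoping form when $\lambda_k\ge\alpha$, and the second form when $\lambda_k<\alpha$.

## IV. Convergence Analysis

### A. Assumptions

We use the assumptions of [1], with the independence requirements made explicit.

1. Each $f_k$ is $L$-smooth, and $f(\theta_0)-\inf f\le F$.
2. Stochastic gradients are unbiased, with variance at most $\sigma_l^2$ and second moment at most $B^2$. Mini-batches are drawn afresh at each step, independently across devices.
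3. $|\nabla f_k-\nabla f|\le\sigma_g$ everywhere.
4. Fading is independent across devices, entries, and rounds, and independent of the mini-batches and the receiver noise.

The performance measure is

$$
\mathcal E=\frac1T\sum_{t=0}^{T-1}\mathbb E|\nabla f(\theta_t)|^2,\tag{5}
$$

and $\mathcal E^*$ is its supremum over all dimensions and all instances satisfying these assumptions. Define

$$
\alpha=\eta QL,\qquad \varsigma^2=\frac{\sigma_l^2}{Q},\qquad \tau=\frac1K\sum_k\frac1{\lambda_k},\qquad \Lambda=\tau+\max_k\frac{w_k}{\lambda_k^2}.
$$

For $\alpha\le c$, the bound of [1] reads

$$
\mathcal E^*\lesssim\frac{LF}{\alpha T}+\frac{\alpha^2B^2}{K}\sum_k\frac{1-\lambda_k}{\lambda_k^2}+\frac{\alpha B^2}{K^2}\max_k\frac1{\lambda_k\epsilon_k\mathrm{SNR}_k}+\alpha\sigma_l^2+\alpha^2\sigma_g^2.\tag{6}
$$

### B. Convergence Bound

We replace the last four terms of (6) by

$$
\begin{aligned}
N(\alpha)={}&\underbrace{\frac{\alpha^2\sigma_g^2}{K^2}\sum_k\frac{1-\lambda_k}{\lambda_k(\lambda_k+\alpha)}}_{\text{memory}}+\underbrace{\alpha\max_kw_k\Big(\frac{\sigma_g^2}{\lambda_k^2}+\frac{\varsigma^2}{\lambda_k}\Big)}_{\text{channel noise}}\\
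&+\underbrace{\frac{\alpha\varsigma^2}{K}+\mathbb 1_{Q>1}\,\alpha^2(\sigma_g^2+\varsigma^2)}_{\text{SGD noise and local drift}}.
\end{aligned}\tag{7}
$$

**Theorem 4.1.** *Under Assumptions 1–4, if $\alpha\Lambda\le c$, then*

$$
\mathcal E^*\lesssim\frac{LF}{\alpha T}+N(\alpha)+\frac{\tau\sigma_g^2}{T}.\tag{8}
$$

*The second-moment bound $B$ is not needed.*

*Proof:* See Appendix A. ∎

Relative to (6), the memory cost of device $k$ is divided by $K(1+\alpha/\lambda_k)$, and $\sigma_g^2$ replaces $B^2$. The condition on $\alpha$ loses little. If $\alpha$ is below a small constant and $\alpha\Lambda>c$, the right side of (6) is already at least of the order of the trivial bound $B^2$.

### C. Lower Bound

**Theorem 4.2.** *Let $K\ge2$, $B\ge2(\sigma_g+\sigma_l)$, and $T\ge\max\{480\Lambda,\ 2/\min_k\lambda_k\}$. For every constant learning rate $\eta>0$,*

$$
\mathcal E^*\gtrsim\min\Big\{B^2,\ LF,\ \frac{LF}{\alpha T}+N\big(\min\{\alpha,1/\Lambda\}\big)\Big\}.\tag{9}
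$$

*One-dimensional convex instances suffice.*

*Proof:* See Appendix B. ∎

**Corollary 4.3.** *Assume the conditions of Theorem 4.2 and $\sigma_g^2\le LF$.*

*(i) If $\alpha\Lambda\le c$, then $\mathcal E^*\asymp LF/(\alpha T)+N(\alpha)$ whenever this expression is at most $\min\{B^2,LF\}$.*

*(ii) Let $\alpha_*$ solve $LF/(\alpha T)=N(\alpha)$. If $\alpha_*\Lambda\le1$ and $N(\alpha_*)\le\min\{B^2,LF\}$, then $\inf_{\eta>0}\mathcal E^*\asymp N(\alpha_*)$.*

*Proof:* The last term of (8) is at most the first, which gives (i). For (ii), take $\alpha=c\alpha_*$ in (8). In (9), use $LF/(\alpha T)$ when $\alpha\le\alpha_*$, and the monotonicity of $N$ otherwise. ∎

## V. An Asymptotically Optimal Truncation-Threshold Design

Thresholds often affect only constant factors, so their design calls for a finer result. Define

$$
V=\frac{\varsigma^2}{K}+\max_kw_k\Big(\frac{2-\lambda_k}{\lambda_k^2}\,\sigma_g^2+\frac{\varsigma^2}{\lambda_k}\Big).\tag{10}
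$$

**Theorem 5.1.** *Fix all parameters except $\eta$ and $T$, with $K\ge2$, $B\ge2(\sigma_g+\sigma_l)$, and $L,F,V>0$. Then*

$$
\lim_{T\to\infty}\sqrt T\,\inf_{\eta>0}\mathcal E^*=\sqrt{2LFV}.
$$

*Proof:* See Appendix C. ∎

Ideal FedAvg has $V=\varsigma^2/K$. Under Rayleigh fading,

$$
V=\frac{\varsigma^2}K+\max_k\frac{J(\epsilon_k)}{K^2\mathrm{SNR}_k},\qquad J(\epsilon)=e^\epsilon E_1(\epsilon)\big[(2e^\epsilon-1)\sigma_g^2+\varsigma^2\big].\tag{11}
$$

**Proposition 5.2.** *Consider Rayleigh fading, finite SNRs, and thresholds that do not depend on $T$.*

*(i) If $\sigma_g>0$, then $V$ is minimized by a common threshold that depends only on $\varsigma/\sigma_g$.*

*(ii) The infimum of $V$ equals $\varsigma^2/K$ if and only if $\sigma_g=0$.*

*(iii) If $\varsigma>\sigma_g>0$, thresholds produced by problem (P1′) of [1] need at least $\frac16\ln(\varsigma^2/\sigma_g^2)$ times the transmit power to reach the optimal $V$.*

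*Proof:* For (i), $J$ diverges at $0$ and at $\infty$, so it has a minimizer, which every device can use.

For (ii), use the standard bounds $1/(1+\epsilon)<e^\epsilon E_1(\epsilon)<1/\epsilon$. They give $J\ge\sigma_g^2$, and $J\le\varsigma^2/\epsilon$ when $\sigma_g=0$.

For (iii), the objective of (P1′) depends on $\epsilon_k$ through $e^{2\epsilon_k}-1$ and $(4e^{\epsilon_k}-3e^{-\epsilon_k})/\epsilon_k$. Both increase on $[1,\infty)$. Its solution thus has $\epsilon_k\le1$, and hence $J(\epsilon_k)\ge\varsigma^2/2$. In contrast, $\epsilon=\ln(\varsigma^2/\sigma_g^2)$ gives $J\le3\varsigma^2/\epsilon$. ∎

## VI. Examples

To isolate the effect of fading, let $Q=1$, $\sigma_l=0$, and $w_k=0$. Assume $K\ge2$, $0<\sigma_g^2\le LF$, and $B\ge2\sigma_g$. Ideal FedAvg is then gradient descent, which achieves $\mathcal E\le2LF/T$.

*Equal thresholds.* If $\lambda_k=\lambda<1$, Corollary 4.3 gives, for all large $T$,

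$$
\inf_\eta\mathcal E^*\asymp\Big(\frac{1-\lambda}{K}\Big)^{1/3}\Big(\frac{LF\sigma_g}{\lambda T}\Big)^{2/3}.
$$

No constant learning rate recovers the $1/T$ rate of the ideal system.

*One weak device.* Let $\lambda_1=\lambda\le1/K$, and $\lambda_k=1/2$ for $k>1$. For $\lambda\le\alpha\le cK\lambda$, we have $N(\alpha)\asymp\alpha\sigma_g^2/(K^2\lambda)$. At the upper end of this range, $N$ is of order $\sigma_g^2/K$, while the memory term of (6) is of order $KB^2$. Corollary 4.3 gives

$$
\inf_\eta\mathcal E^*\asymp\frac{\sigma_g}K\sqrt{\frac{LF}{\lambda T}}\qquad\text{for}\quad C\le\frac{\lambda T\sigma_g^2}{LF}\le K^2.
$$

The rate is thus $T^{-1/2}$ over a long range of horizons, although there is no gradient or receiver noise.

## VII. Conclusions

Under the conditions of Corollary 4.3, the bound of [1] can be improved to $LF/(\alpha T)+N(\alpha)$ and no further, up to constants. For fixed thresholds, Theorem 5.1 also settles the leading constant. We have not treated learning-rate schedules or correlated fading. For $\alpha\Lambda>c$ we give only a lower bound, and we do not claim that the last term of (8) is tight when $\sigma_g^2>LF$.

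## Appendix

For a random vector, let $\|X\|_2^2=\mathbb E|X|^2$. For a sequence, let $\|X\|^2=\frac1T\sum_{t<T}\|X_t\|_2^2$. Put $a_t=\|\nabla f(\theta_t)\|_2$ and $a=\sqrt{\mathcal E}$.

The buffer is linear in its input. For an input $r$, define $v^r_t=(\mathbf 1-q_{t-1})\odot v^r_{t-1}+r_t$ with $v^r_0=r_0$. For every input used below, $q_t$ is independent of $v^r_t$. Since $\sum_{j\ge0}\beta^{j/2}\le2/\lambda$, the triangle inequality gives

$$
\|v^r_t\|_2\le\sum_{j=0}^t\beta^{j/2}\|r_{t-j}\|_2,\qquad \|v^r\|\le\frac{2\|r\|}{\lambda}.\tag{12}
$$

### A. Proof of Theorem 4.1

Take $c\le1/2$, so that $\alpha\le\alpha\tau\le1/2$. All second moments are finite, since gradients grow at most linearly.

**Step 1: Local steps.** Condition on the earlier rounds, and let $\theta^0,\dots,\theta^Q$ be the local iterates of device $k$. Any partial sum of the mini-batch errors, multiplied by $\eta$, has $L^2$ norm at most $\gamma\varsigma$. Hence $x=\max_i\|\theta^i-\theta_t\|_2$ satisfies $x\le\gamma|\nabla f_k(\theta_t)|+\alpha x+\gamma\varsigma$. Likewise, the largest $L^2$ distance $x'$ from the noiseless local trajectory satisfies $x'\le\alpha x'+\gamma\varsigma$. Therefore

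$$
|u_{k,t}-\nabla f_k(\theta_t)|\le2\alpha\mathbb 1_{Q>1}\big(|\nabla f_k(\theta_t)|+\varsigma\big),\qquad \|\nu_{k,t}\|_2\le2\varsigma.\tag{13}
$$

In particular, $\|u_k-\nabla f_k(\theta)\|\le D:=2\alpha\mathbb 1_{Q>1}(a+\sigma_g+\varsigma)$.

**Step 2: Buffers and channel noise.** Let $U_t=a_t+\sigma_g+\mathbb 1_{Q>1}\alpha\varsigma$, and define $U$ in the same way with $a$ in place of $a_t$. By (13), $\|u_{k,t}\|_2\lesssim U_t$.

Let $U_t^*=\max_{0\le j\le t}(U_{t-j}+\dots+U_t)/(j+1)$. The Hardy–Littlewood maximal inequality [16] states that $\sum_{t<T}(U_t^*)^2\le4\sum_{t<T}U_t^2$. A geometric average is a mixture of uniform averages, so (12) gives $\|v^u_{k,t}\|_2\lesssim U_t^*/\lambda_k$. Also, $\|v^\nu_{k,t}\|_2^2=\beta_k\|v^\nu_{k,t-1}\|_2^2+\|\nu_{k,t}\|_2^2\le4\varsigma^2/\lambda_k$. With (2), these imply

$$
\|v_k\|^2\lesssim\frac{U^2}{\lambda_k^2}+\frac{\varsigma^2}{\lambda_k},\qquad \|n\|^2\lesssim\max_kw_k\Big(\frac{U^2}{\lambda_k^2}+\frac{\varsigma^2}{\lambda_k}\Big).\tag{14}
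$$

Given the earlier rounds, the $\omega_{k,t}$ are centered and independent across $k$. Hence the $e_{k,t}$ are orthogonal across $k$, and

$$
\|e_k\|^2\le\frac{\|\omega_k\|^2}{\lambda_k},\qquad \|\omega_k\|^2=\lambda_k\beta_k\|v_k\|^2+\beta_k^2\|\nu_k\|^2\lesssim\frac{\beta_kU^2}{\lambda_k}+\varsigma^2.\tag{15}
$$

**Step 3: A partial virtual iterate.** Let $\mathcal S=\{k:\lambda_k<\alpha\}$ and $z_t=\theta_t-\frac\gamma K\sum_{k\notin\mathcal S}e_{k,t}$. By (4), $z_{t+1}=z_t-\gamma(p_t+\xi_t)$, where

$$
p_t=\frac1K\sum_ky_{k,t}+\frac1K\sum_{k\in\mathcal S}\lambda_ke_{k,t},\qquad \xi_t=\frac1K\sum_k\nu_{k,t}+\frac1K\sum_{k\in\mathcal S}\omega_{k,t}+n_t.
$$

Here $p_t$ is determined by the earlier rounds, and $\xi_t$ is a martingale difference. Set

$$
R^2=\frac\alpha{K^2}\sum_k\min\Big\{1,\frac\alpha{\lambda_k}\Big\}\|\omega_k\|^2,\qquad M=\frac{\alpha^2}{K^2}\sum_k\frac{\beta_k}{\lambda_k(\lambda_k+\alpha)}.
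$$

By (15) and orthogonality, $R^2\lesssim MU^2+\alpha\varsigma^2/K$ and

$$
L\|\theta-z\|\le R,\qquad \Big\|\frac1K\sum_{k\in\mathcal S}\lambda_ke_k\Big\|\le R,\qquad \alpha\|\xi\|^2\lesssim\frac{\alpha\varsigma^2}K+R^2+\alpha\|n\|^2.\tag{16}
$$

**Step 4: Tracking.** Put $z_t=\theta_0$ for $t<0$. By (3),

$$
\begin{aligned}
y_{k,t}-\nabla f_k(z_t)={}&\sum_{j=0}^t\lambda_k\beta_k^j\big(u_{k,t-j}-\nabla f_k(z_{t-j})\big)\\
&+\sum_{j\ge0}\lambda_k\beta_k^j\big(\nabla f_k(z_{t-j})-\nabla f_k(z_t)\big)-\beta_k^{t+1}\nabla f_k(\theta_0).
\end{aligned}
$$

The first sum has norm at most $D+R$. The sequence $z_t-z_{t-j}$ has norm at most $\gamma(j\|p\|+\sqrt j\|\xi\|)$, so the second sum has norm at most $\alpha(\|p\|/\lambda_k+\|\xi\|/\sqrt{\lambda_k})$. The last term has norm at most $(\sqrt{2LF}+\sigma_g)/\sqrt{\lambda_kT}$. Averaging over $k$ and using $\alpha\tau\le1/2$ gives

$$
\|p-\nabla f(z)\|\le\tfrac12\|p\|+\sqrt\alpha\|\xi\|+D+2R+(\sqrt{2LF}+\sigma_g)\sqrt{\tau/T}.\tag{17}
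$$

**Step 5: Descent.** Apply smoothness along $z_t$, use $2\langle x,y\rangle=|x|^2+|y|^2-|x-y|^2$, and sum over $t$. This yields

$$
\|\nabla f(z)\|^2+(1-\alpha)\|p\|^2\le\frac{2LF}{\alpha T}+\|p-\nabla f(z)\|^2+\alpha\|\xi\|^2.
$$

Square (17) using $(x+y)^2\le2x^2+2y^2$. The resulting $\frac12\|p\|^2$ is absorbed on the left. Since $a\le\|\nabla f(z)\|+R$, (16) gives

$$
a^2\lesssim\frac{LF}{\alpha T}+\frac{\tau\sigma_g^2}T+D^2+MU^2+\frac{\alpha\varsigma^2}K+\alpha\|n\|^2.
$$

Insert (14), and note that $M+\alpha\max_kw_k/\lambda_k^2\le\alpha\Lambda$ and $\alpha^2\le\alpha\Lambda$. We obtain

$$
a^2\lesssim\frac{LF}{\alpha T}+\frac{\tau\sigma_g^2}T+N(\alpha)+\alpha\Lambda a^2.
$$

The last term is absorbed when $c$ is small. ∎

### B. Proof of Theorem 4.2

All instances have $d=1$ and $\theta_0=0$. It suffices to match the terms of (9) one at a time.

**Step 1: Initialization term.** Let $b^2=\min\{B^2,LF,F/(8\gamma T)\}$. Give every device exact gradients of the same *ramp*: $f'=-b$ up to the point $F/(2b)$, after which $f'$ rises with slope $L$ to zero and stays there. Then $f(0)-\inf f\le F$.

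Each update is delivered at most once, so the updates move $\theta$ by at most $\gamma bT$. By (2) and (12), the accumulated channel noise has variance at most $4\gamma^2b^2\Lambda T\le(\gamma bT)^2$. Thus $\|\theta_t\|_2\le2\gamma bT\le F/(4b)$. Markov's inequality gives $\mathcal E\ge3b^2/4$.

For the other terms, put

$$
\alpha_0=\tfrac1{30}\min\{\alpha,1/\Lambda\},\qquad \ell=\alpha_0/\gamma\le L/30,\qquad W=\lceil1/\alpha_0\rceil.
$$

If $T<8W$, then $T\ge480\Lambda$ forces $\alpha T<480$, and the ramp already proves (9). So assume $T\ge8W$. The set $I=\{t:T/2\le t<T-W\}$ then has at least $T/4$ elements. It remains to match $N(\alpha_0)$, which is at least $N(\min\{\alpha,1/\Lambda\})/900$.

**Step 2: Counting deliveries.**

**Lemma B.1.** *Fix a device and $t\ge1/\lambda$. Let $D$ be the number of rounds whose updates it delivers during rounds $t,\dots,t+W-1$. Put $\vartheta=\beta\min\{W,1/\lambda\}/\lambda$. Then*

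$$
W/2\le\mathbb ED\le W,\qquad \operatorname{Var}D\asymp\vartheta,\qquad \mathbb E(D-\mathbb ED)^4\lesssim\vartheta/\lambda^2.
$$

*Proof:* Let $A_t$ count the updates stored in $m_t$. Then $D=W+A_t-A_{t+W}$, and $\Pr(A_t\ge j)=\beta^j$ for $j\le t$. Round $i\ge t$ delivers on average $\lambda\mathbb E(A_i+1)=1-\beta^{i+1}\in[1/2,1]$ updates. This proves the first claim.

Let $p\in\{2,4\}$, and note that $\mathbb EA_i^p\lesssim\beta/\lambda^p$. If $\lambda W\ge1/2$, this gives $\mathbb E|D-W|^p\lesssim\vartheta\lambda^{2-p}$. Otherwise $\beta>1/2$, and $D$ vanishes unless the window contains a transmission. That event is independent of $A_t$ and has probability at most $\lambda W$. Since $D\le W+A_t$, we get $\mathbb ED^p\lesssim W\lambda^{1-p}\lesssim\vartheta\lambda^{2-p}$. Centering proves both upper bounds.

For the lower bound, condition on the masks in the window. If they include a transmission, $D$ equals $A_t$ plus a constant. Hence $\operatorname{Var}D\ge(1-\beta^W)\operatorname{Var}A_t$, where $1-\beta^W\gtrsim\min\{1,\lambda W\}$. Finally,

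$$
\operatorname{Var}A_t=\sum_{i,j=1}^t\beta^{\max(i,j)}\big(1-\beta^{\min(i,j)}\big)\gtrsim\beta/\lambda^2.
$$

For the last inequality, keep the term $i=j=1$ if $\lambda\ge1/2$, and the terms with $i,j\in[1/(2\lambda),1/\lambda]$ otherwise. ∎

**Step 3: A window argument.** The next lemma shows that small gradients cannot cancel the disturbances arriving within $W$ rounds.

**Lemma B.2.** *Suppose that each $f_k'$ is $2\ell$-Lipschitz and that $|f'(\theta)|\ge\frac12\min\{\ell|\theta|,B\}$. Suppose also that the stochastic gradients have additive i.i.d. noise and are bounded by $B$. Let $\mu_k$ and $s_k^2$ be the mean and variance of $g_{k,0}$. Then $\mathcal E\gtrsim\min\{B^2,\Theta_j\}$ for $j=1,2,3$, where*

$$
\Theta_1=\frac1{K^2}\sum_k\Big(\frac{\alpha_0^2\beta_k\mu_k^2}{\lambda_k(\lambda_k+\alpha_0)}+\alpha_0s_k^2\Big),\qquad \Theta_2=\alpha_0\max_kw_k\Big(\frac{\mu_k^2}{\lambda_k^2}+\frac{s_k^2}{\lambda_k}\Big),
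$$

$$
\Theta_3=\frac1{|I|}\sum_{t\in I}\Big(\frac1K\sum_k\pi_{k,t}\mu_k\Big)^2.
$$

*The weights $\pi_{k,t}\in[1/2,1]$ do not depend on the losses.*

*Proof:* Let $X_{k,t}$ be the value that $g_{k,t}$ would take if round $t$ started from $0$ with the same gradient noise. These variables are independent of one another and of the channel. They have mean $\mu_k$ and variance $s_k^2$, and are bounded by $B$.

The two local trajectories stay within $(1+2\eta\ell)^Q|\theta_t|\le2|\theta_t|$ of each other. So $r_{k,t}=g_{k,t}-X_{k,t}$ satisfies

$$
|r_{k,t}|\le\min\{4\ell|\theta_t|,2B\}\le8|f'(\theta_t)|,
$$

and (12) gives $\|v_k^r\|\le16a/\lambda_k$.

Sum (1) over a window to get $\ell(\theta_t-\theta_{t+W})=Y_t+Z_t+G_t$. With $i$ ranging over $t,\dots,t+W-1$,

$$
Y_t=\frac{\alpha_0}K\sum_{i,k}q_{k,i}v^X_{k,i},\qquad Z_t=\frac{\alpha_0}K\sum_{i,k}q_{k,i}v^r_{k,i},\qquad G_t=\alpha_0\sum_in_i.
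$$

In $Z_t$, split $q_{k,i}$ into $\lambda_k$ and $q_{k,i}-\lambda_k$. The terms of the second kind are orthogonal. Since $\tau\le W$,

$$
\frac1{|I|}\sum_{t\in I}\mathbb EZ_t^2\lesssim\alpha_0^2\big(W^2+W\tau/K\big)a^2\lesssim a^2.
$$

The map $x\mapsto\min\{|x|,B\}$ is subadditive. By the hypothesis on $f'$, the average over $I$ of $\mathbb E\min\{(Y_t+G_t)^2,B^2\}$ is therefore $O(a^2)$. The variable $G_t$ is a centered Gaussian independent of $Y_t$, so $Y_t-G_t$ has the same law as $Y_t+G_t$. Using subadditivity again,

$$
\frac1{|I|}\sum_{t\in I}\Big(\mathbb E\min\{Y_t^2,B^2\}+\mathbb E\min\{G_t^2,B^2\}\Big)\lesssim a^2.\tag{18}
$$

To remove the truncation, note that Cauchy–Schwarz gives $(\mathbb EY^2)^2\le\mathbb E\min\{Y^2,B^2\}\,(\mathbb EY^2+\mathbb EY^4/B^2)$. Hence

$$
\mathbb EY^4\lesssim(\mathbb EY^2)^2+B^2\mathbb EY^2\quad\Longrightarrow\quad\mathbb E\min\{Y^2,B^2\}\gtrsim\min\{\mathbb EY^2,B^2\}.\tag{19}
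$$

*Terms $\Theta_1$ and $\Theta_3$.* Write $Y_t=\frac{\alpha_0}K\sum_kS_k$. The $S_k$ are independent, and $S_k$ is a sum of $D_k$ independent copies of $X_{k,0}$, with $D_k$ as in Lemma B.1. Conditioning on the masks gives

$$
\operatorname{Var}S_k=\mu_k^2\operatorname{Var}D_k+s_k^2\,\mathbb ED_k\asymp\mu_k^2\vartheta_k+s_k^2W,
$$

$$
\mathbb E(S_k-\mathbb ES_k)^4\lesssim\mu_k^4\vartheta_k/\lambda_k^2+B^2s_k^2\,\mathbb ED_k^2\lesssim B^2(W+1/\lambda_k)^2\operatorname{Var}S_k.
$$

The last step uses $\mathbb ED_k^2\lesssim W^2+W/\lambda_k$. Since $\alpha_0(W+1/\lambda_k)/K\le2+\alpha_0\tau\le3$, independence yields

$$
\mathbb EY_t^4\lesssim(\mathbb EY_t)^4+(\operatorname{Var}Y_t)^2+B^2\operatorname{Var}Y_t.
$$

So (19) applies. We have $\operatorname{Var}Y_t\gtrsim\Theta_1$, and $\mathbb EY_t=\frac{\alpha_0W}K\sum_k\pi_{k,t}\mu_k$ with $\pi_{k,t}=\mathbb ED_k/W$. As $\alpha_0W\ge1$ and $|\mu_k|\le B$, (18) proves both claims.

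*Term $\Theta_2$.* Fix the maximizing $k$, and let $H=\mu_k^2/\lambda_k^2+s_k^2/\lambda_k$. For $i\ge T/2$,

$$
\mathbb E(v^X_{k,i})^2=\mu_k^2\,\mathbb E(A_i+1)^2+s_k^2\,\mathbb E(A_i+1)\ge H/4.
$$

Hence $\mathbb Ev_{k,i}^2\ge H/8-\mathbb E(v^r_{k,i})^2$.

If $\|v_k^r\|^2>H/128$, then $a^2\gtrsim\lambda_k^2H\ge\Theta_2$, because $\alpha_0\Lambda\le1$. Otherwise, by Markov's inequality, the window average of $\mathbb E(v^r_{k,i})^2$ is at most $H/16$ for at least half of the $t\in I$. For these $t$, (2) gives $\mathbb EG_t^2\ge\alpha_0^2Ww_kH/16\ge\Theta_2/16$. Apply (19) and (18). ∎

**Step 4: The instances.** Let $[x]_b$ denote $x$ clipped to $[-b,b]$. Choose numbers $\zeta_k$ that sum to zero and satisfy $\sigma_g/2\le|\zeta_k|\le\sigma_g$. Pairs $\pm\sigma_g$ suffice, together with one triple $(\sigma_g,-\sigma_g/2,-\sigma_g/2)$ when $K$ is odd.

Each instance below is convex, has $f$ minimized at $0$, and satisfies Assumptions 1–3 and the hypotheses of Lemma B.2. Since $\alpha_0\le1/30$, local trajectories started at $0$ never reach a clipping level.

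*(a) Memory, channel noise, and SGD noise.* Take $f_k'(\theta)=[\ell\theta]_{B/2}+\zeta_k$, with equiprobable gradient noise $\chi_i=\pm\sigma_l$. Then

$$
g_{k,0}=\frac1Q\sum_{i<Q}(1-\eta\ell)^{Q-1-i}(\zeta_k+\chi_i).
$$

Thus $|\mu_k|\ge\sigma_g/4$ and $s_k\ge\varsigma/2$. The bounds $\Theta_1$ and $\Theta_2$ give the first three terms of $N(\alpha_0)$.

*(b) Drift from heterogeneity, for $Q>1$ and $\sigma_g>0$.* We use unequal curvatures, as in [14]. Consider two instances with exact gradients,

$$
f_k'(\theta)=[\ell\theta]_{B/2}\pm\tfrac12\zeta_k\big(1+[\ell\theta/\sigma_g]_1\big).
$$

With $\psi(x)=\frac1Q\sum_{i<Q}(1-\eta x)^i$, their means are $\mu_k^\pm=\pm\frac12\zeta_k\,\psi\big(\ell\pm\ell\zeta_k/(2\sigma_g)\big)$. On $[0,2\ell]$, we have $-\psi'\ge\eta(Q-1)/4\ge\gamma/8$. Hence $\mu_k^++\mu_k^-\le-\alpha_0\sigma_g/64$ for every $k$. The two instances share the weights $\pi_{k,t}$, so one of them has $\Theta_3\gtrsim\alpha_0^2\sigma_g^2$.

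*(c) Drift from noise, for $Q>1$.* We use a piecewise quadratic loss, as in [15]. Take $f_k'(\theta)=[\ell\theta+\ell|\theta|/2]_{B/2}$, with the noise of (a). The local iterates from $0$ are $\theta^i=-\eta\sum_{j<i}\chi_j+\delta_i$.

Induction gives $\mathbb E|\theta^i|\le2\eta\sigma_l\sqrt i$ and $\mathbb E|\delta_i|\le3\alpha_0\eta\sigma_l\sqrt i$. Hölder's inequality with the fourth moment gives $\mathbb E|\sum_{j<i}\chi_j|\ge\sigma_l\sqrt{i/3}$. Therefore

$$
\mathbb Ef'(\theta^i)\ge\ell\eta\sigma_l\sqrt i\,\Big(\frac1{2\sqrt3}-\frac92\alpha_0\Big)\ge\frac18\ell\eta\sigma_l\sqrt i.
$$

Averaging over $i<Q$ gives $\mu_k\gtrsim\alpha_0\varsigma$, so $\Theta_3\gtrsim\alpha_0^2\varsigma^2$. This matches the last term of $N(\alpha_0)$. ∎

### C. Proof of Theorem 5.1

Since $N(\alpha)\ge\alpha V/2$, Theorem 4.2 lets us restrict $\alpha\sqrt T$ to a sufficiently large compact subset of $(0,\infty)$. We show that, uniformly on such a set,

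$$
\mathcal E^*=\frac{LF}{\alpha T}+\frac{\alpha V}2+o(\alpha).\tag{20}
$$

Minimizing over $\alpha$ then proves the theorem.

Here $O(\cdot)$ may depend on the fixed parameters, and refers to the $L^2$ norm for random vectors. We write $\varrho_t$ for any sequence with $\frac1T\sum_{t<T}|\varrho_t|\to0$, uniformly over the instances considered. By Theorem 4.1, $a^2=O(\alpha)$, so $a_t$ is such a sequence.

**Step 1: Buffer energy.** Assumption 2 and (12) show that $g_{k,t}$, $v_{k,t}$, $m_{k,t}$, and $n_t$ are $O(1)$. Hence $\theta_{t+1}-\theta_t=O(\alpha)$. Also $g_{k,t}=\nabla f_k(\theta_t)+\bar\chi_{k,t}+O(\alpha)$, where the average mini-batch error $\bar\chi_{k,t}$ is conditionally centered and has second moment at most $\varsigma^2$.

Fix $k$, and let $\Pi_t=\mathbb E\langle m_t,\nabla f_k(\theta_t)\rangle$ and $\Gamma_t=\mathbb E|\nabla f_k(\theta_t)|^2$. By (1),

$$
\Pi_{t+1}=\beta(\Pi_t+\Gamma_t)+O(\alpha),
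$$

$$
\mathbb E|v_t|^2=\beta\,\mathbb E|v_{t-1}|^2+2\Pi_t+\Gamma_t+\mathbb E|\bar\chi_t|^2+O(\alpha).
$$

Since $\Gamma_t\le\sigma_g^2+O(a_t)$, solving these stable recursions gives

$$
\mathbb E|v_{k,t}|^2\le\frac{2-\lambda_k}{\lambda_k^2}\sigma_g^2+\frac{\varsigma^2}{\lambda_k}+\varrho_t.\tag{21}
$$

Equality holds if $|\nabla f_k-\nabla f|\equiv\sigma_g$ and the gradient variance equals $\sigma_l^2$.

**Step 2: Upper bound.** We use the standard virtual iterate $\tilde\theta_t=\theta_t-\frac\gamma K\sum_km_{k,t}$ of [4]. It satisfies $\tilde\theta_t=\theta_t+O(\alpha)$ and $\tilde\theta_{t+1}=\tilde\theta_t-\gamma\Xi_t$, where $\Xi_t=\frac1K\sum_kg_{k,t}+n_t$.

The conditional mean of $\Xi_t$ is $\nabla f(\theta_t)+O(\alpha)$. By (2) and (21), $\mathbb E|\Xi_t|^2\le V+\varrho_t$. Smoothness gives

$$
a_t^2\le\frac{\mathbb Ef(\tilde\theta_t)-\mathbb Ef(\tilde\theta_{t+1})}\gamma+\frac{\alpha V}2+\alpha\varrho_t.
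$$

Averaging over $t$ proves the upper bound in (20).

**Step 3: Lower bound.** Fix $\delta\in(0,1)$ and $d\ge1$. Let $\theta=(x,y)\in\mathbb R^d\times\mathbb R$ and $\theta_0=0$, and take

$$
f_k(\theta)=\Psi(x)+\zeta_kx^{(1)}+\Upsilon(y),\qquad \Psi(x)=\frac{B^2}{16L}\sqrt{1+16L^2|x|^2/B^2}.
$$

Here $x^{(1)}$ is the first coordinate of $x$, which also carries gradient noise $\pm\sigma_l$. The $\zeta_k$ are those of Appendix B, ordered so that $|\zeta_k|=\sigma_g$ for a device attaining the maximum in (10). The function $\Upsilon$ is a ramp with slope $-b$ up to $(1-\delta/2)F/b$, where $b^2=(1-\delta)F/(\gamma T)$. The assumptions hold for large $T$, since $|\nabla\Psi|\le B/4$ and $b\to0$.

The updates move $y$ by at most $\gamma bT=(1-\delta)F/b$. The channel noise moves it by $O(\gamma\sqrt T)=O(1)$. So $y_t$ lies on the linear part of the ramp with probability $1-o(1)$, uniformly in $t$. This coordinate contributes at least $(1-\delta-o(1))LF/(\alpha T)$ to $\mathcal E$.

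For the other coordinates, use the test function $\varphi=|\nabla\Psi|^2/(2L)$. Its derivatives up to order three are bounded, $|\nabla\varphi|\le|\nabla\Psi|$, and $\nabla^2\varphi=L\,\mathrm{Id}+O(|\nabla\Psi|)$.

The channel noise is isotropic, and (21) is an equality for the maximizing device. Hence the $x$-part of $\Xi_t$ has second moment at least $\frac d{d+1}V-\varrho_t$. Its fourth moment is bounded. A second-order Taylor expansion of $\varphi$ along $\tilde x_t$ therefore gives

$$
\mathbb E|\nabla\Psi(x_t)|^2\ge\frac{\mathbb E\varphi(\tilde x_t)-\mathbb E\varphi(\tilde x_{t+1})}\gamma+\frac d{d+1}\cdot\frac{\alpha V}2-\alpha\varrho_t.
$$

Since $a^2=O(\alpha)$, some $T'\in[(1-\delta)T,T)$ has $\mathbb E\varphi(\tilde x_{T'})=O(\alpha/\delta)$. Sum over $t<T'$ and use $\gamma T\to\infty$. Adding the contribution of $y$ gives

$$
\mathcal E\ge(1-\delta)\Big(\frac{LF}{\alpha T}+\frac d{d+1}\cdot\frac{\alpha V}2\Big)-o(\alpha).
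$$

Letting $T\to\infty$, and then $\delta\to0$ and $d\to\infty$, proves (20). ∎
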